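# On Nearly Tied Peaks and Optimal Designs for the Location of Maximum

Claude

*Autonomous unpublished manuscript*

Designs for estimating the location of the maximum of a regression function have been derived by averaging an asymptotic variance over a prior for that location. We ask what happens when the error itself is averaged over a prior for the function. We consider periodic regression with normal errors and a Gaussian prior of Matérn type with smoothness $\beta>2$. For each $p\ge1$, we find the exact asymptotics of the smallest $p$-th moment of the error over all estimators and all non-sequential designs, and we characterize the unique limiting optimal design. For $p>\beta/(\beta-1)$, and hence always for the mean squared error, the risk is caused by distinct peaks of almost equal height. The optimal design then depends on a density of ties, and every positive power of the prior density of the location can be arbitrarily worse than the uniform design.

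*Key words and phrases.* Location of maximum, optimal design, Bayes risk, Gaussian process, Kac–Rice formula

## 1. Introduction

We observe $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, at points chosen before the experiment, and we want to estimate $\theta=\arg\max m$. As in the simulations of Hlávka [8], the function $m$ is periodic. The design points thus lie on the circle $\mathbb T=\mathbb R/\mathbb Z$ with arc distance $d$. A positive continuous density $f$ *generates* the design given by $\int_0^{x_i}f=i/n$.

The empirical location of maximum $\hat\theta_n$ of [12] maximizes the Gasser–Müller (GM) estimate [6]

$$\hat m(x)=\frac1{h_n}\sum_i\int_{\mathcal C_i}K\Big(\frac{x-u}{h_n}\Big)du\;Y_i, \tag{1}$$

where the data are extended periodically and $\mathcal C_i$ is the set of points nearest to $x_i$. Its asymptotic variance is proportional to $\{nh_n^3f(\theta)\}^{-1}$. Given a prior density $a$ of $\theta$, and treating $m''(\theta)$ as constant, Hlávka [8] showed that $f\propto a^{1/2}$ minimizes the expected asymptotic variance and that $f\propto a^{2/3}$ minimizes the expected length of confidence intervals. Related designs are known for zeros [9] and for the whole curve [5, 11].

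A prior for $\theta$ usually summarizes uncertainty about $m$. It is therefore natural to ask whether these rules remain optimal when the actual error $d(\hat\theta,\theta)^p$ is averaged over a prior for $m$. We answer this for normal errors and the Gaussian priors of smoothness $\beta>2$ described in Section 2. The answer changes at

$$p_*=\beta/(\beta-1)\in(1,2).$$

For $1\le p<p_*$, a power rule is optimal, with a modified exponent and a weight for the curvature. For $p>p_*$, the smallest risk is asymptotic to a constant times $n^{-\beta/(2\beta+1)}$. It comes entirely from the rare functions that have a second peak almost as high as the first, and the optimal design minimizes a double integral over pairs of competing locations.

The known rates for $\theta$, including the Bayesian ones of Yoo and Ghosal [15], assume a well separated maximum; see also [3]. For non-sequential designs they give, up to logarithms, a squared error of the smaller order $n^{-2(\beta-1)/(2\beta+1)}$. The result closest to ours is due to Ota [13], who bounds the mean squared radius of the set of near-maximizers of a Gaussian process by a multiple of the tolerance. For $p=2$ this yields an upper bound of our order up to a logarithm, but no lower bound, exact constant or design. Calvin and Glynn [4] optimize non-sequential sampling for the extreme *value* of a diffusion observed without noise. The idea that rare large jumps can dominate a moment is familiar from the threshold effect in signal processing [16] and from shocks in Burgers turbulence [2].

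Section 2 derives an expansion of the risk, and Section 3 minimizes it over all designs. An example is given in Section 4, followed by a short conclusion.

## 2. Risk under a prior for the regression function

The following assumptions are in force throughout.

**(A1)** The errors are independent $N(0,\sigma^2)$, $\sigma>0$, and independent of $m$.

**(A2)** $m=\mu+G$, where $\mu\in C^\infty(\mathbb T)$ and $G$ is a centered Gaussian process with covariance $\sum_{k\in\mathbb Z}\lambda_k\cos\{2\pi k(x-y)\}$. Here $\lambda_k=\lambda_{-k}>0$ and $\lambda_k\sim\lambda|2\pi k|^{-2\beta-1}$ as $|k|\to\infty$, for some $\lambda>0$ and $\beta>2$.

Thus $\mu$ is a prior guess of the curve, and $G$ may be a periodic Matérn process. The letters $c,C$ denote positive constants that may change, $I(\cdot)$ is an indicator, and $N$ is standard normal with distribution function $\Phi$. We put

$$b=\Big(\frac{\sigma^2}{\lambda n}\Big)^{1/(2\beta+1)},\qquad \delta=b^{\beta-1},\qquad \alpha=\min(\beta-2,1).$$

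Slopes will be estimated with precision $\delta$ and heights with precision $b^\beta=\delta^{p_*}$. Note that

$$p_*+\alpha>2. \tag{2}$$

This is clear if $\alpha=1$, and otherwise it follows from $p_*=1+1/(1+\alpha)$.

We use three groups of standard facts.

(i) The Cameron–Martin space $H$ of $G$ has the norm $\|v\|_H^2=\sum_k|\tilde v(k)|^2/\lambda_k$, where $\tilde v(k)$ are the Fourier coefficients [7, Section 2.6]. It contains all smooth functions, so $m$ has full support in $C^2(\mathbb T)$. For $v\in H$ there is a normal variable $\zeta_v$, linear in $G$, with variance $\|v\|_H^2$ and $\mathrm{Cov}\{G(x),\zeta_v\}=v(x)$.

(ii) Let

$$\|v\|_*=\|v\|_{C^2}+\sup_{x\ne y}\frac{|v''(x)-v''(y)|}{d(x,y)^\alpha\log\{1/d(x,y)\}}.$$

Since $E\{G''(x)-G''(y)\}^2\le Cd^{2\alpha}\log(1/d)$, the theorems of Dudley and Fernique [7, Chapter 2] give $E\exp(c\|G\|_*^2)\le C$. By Jensen's inequality, every conditional expectation of $G$ obeys the same bound. This includes residuals from Gaussian regression.

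(iii) Let $X$ be a Gaussian process on $\mathbb T$ with $C^2$ paths, $\mathrm{Var}\,X'(x)\ge c$, and $\mathrm{Var}\{X(x)-X(y)\}>0$ for $x\ne y$. Almost surely, $X$ has a unique maximizer [10, Lemma 2.6] and no degenerate critical point [1, Proposition 1.20]. For $F\ge0$, the Kac–Rice formula [1, Theorems 6.2 and 6.4] states that

$$E\sum_{X'(x)=X'(y)=0}F(x,y,X)=\iint p_{xy}(0,0)\,E\big[\,|X''(x)X''(y)|\,F\mid X'(x)=X'(y)=0\big]\,dx\,dy.$$

Here $F$ is supported on pairs for which $(X'(x),X'(y))$ has a density $p_{xy}$. The analogous formula holds for single critical points. Both sides are integrals of $F$ with respect to measures, so the formula extends from continuous to measurable $F$.

Our first result shows that the mean squared error of the GM estimator is not of the order of its asymptotic variance. The condition $nh_n^5/\log n\to\infty$ is among those imposed in [8].

**Theorem 1** *Let $K$ be continuously differentiable and compactly supported, with $\int K=1$, $\int uK(u)du=0$ and $B=\frac12\int u^2K(u)du\neq0$. Let the design be generated by a positive continuous density. If $h_n\to0$ and $nh_n^5/\log n\to\infty$, then*

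$$\liminf_{n\to\infty} h_n^{-2}E\,d(\hat\theta_n,\theta)^2>0,\qquad\text{and hence}\qquad nh_n^3\,E\,d(\hat\theta_n,\theta)^2\to\infty.$$

*Proof.* The part of (1) due to the errors is independent of $m$, and its supremum is $O_P[\{\log n/(nh_n)\}^{1/2}]=o_P(h_n^2)$. The remaining part is $m+h_n^2\{Bm''+o(1)\}$, uniformly in $x$ and over bounded sets of $\|\cdot\|_*$.

Take a smooth $m_1$ whose only maximizers are $0$ and $1/2$, both nondegenerate, with $B\{m_1''(1/2)-m_1''(0)\}>0$. There are disjoint closed arcs $U,U'$ around these points, a number $\eta>0$ and a $C^2$-ball $\mathcal O$ around $m_1$ such that every $m\in\mathcal O$ has the following two properties:

- $B\{m''(y)-m''(x)\}\ge2\eta$ for $x\in U$, $y\in U'$;
- $m\le\max m-\eta$ outside $U\cup U'$.

Put $\Delta(m)=\max_Um-\max_{U'}m$. If $m\in\mathcal O$, $\|m\|_*\le C$ and $0<\Delta(m)<\eta h_n^2$, then $\theta\in U$, while $\hat\theta_n\in U'$ with conditional probability tending to one uniformly. It remains to show that such $m$ have probability at least $ch_n^2$.

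Let $v$ be smooth, equal to $1$ on $U$ and to $0$ on $U'$. By (i), $m=m^\perp+\zeta v$, where $\zeta$ is a nondegenerate normal variable independent of $m^\perp$. Then $\Delta(m)=\Delta(m^\perp)+\zeta$, and $m^\circ=m-\Delta(m)v$ depends only on $m^\perp$. With positive probability, $m^\circ$ lies in the ball concentric with $\mathcal O$ of half its radius, and $\|m^\circ\|_*+|\Delta(m^\perp)|\le C$. Given any such $m^\perp$, the event $0<\Delta(m)<\eta h_n^2$ has probability at least $ch_n^2$. □

The functions used in this proof have their curvature at the maximum bounded away from zero. The effect is caused by a choice of the wrong peak, and we now evaluate it for the best estimator.

### 2.1 Posterior variances

For a given design, write $m=g+e$, where $g=E(m\mid Y)$. The residual $e$ is a centered Gaussian process independent of the data. Put

$$s_1(x)^2=\mathrm{Var}\,e'(x),\qquad s(x,y)^2=\mathrm{Var}\{e(x)-e(y)\}.$$

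In the rest of Section 2, the $n$-th design may have any finite number of points, subject to a condition that will be removed in Section 3.

**(A3)** The largest gap between neighboring design points is $O(1/n)$.

For $j=0,1$, define

$$\gamma_j=\frac{2(\beta-j)}{2\beta+1},\qquad A_j=\frac{\lambda}{(2\beta+1)\sin\{(2j+1)\pi/(2\beta+1)\}},$$

so that

$$\frac\lambda{2\pi}\int_{\mathbb R}\frac{\omega^{2j}\,d\omega}{t+|\omega|^{2\beta+1}}=A_jt^{-\gamma_j},\qquad t>0. \tag{3}$$

The next two lemmas rest on classical ideas: the equivalent kernel of a smoothing spline [14], and the van Trees inequality.

**Lemma 1** *Under (A3), $\sup_x\mathrm{Var}\,e^{(j)}(x)\le Cb^{2(\beta-j)}$ for $j=0,1,2$. If the design is generated by a positive continuous $f$, then, for $x\neq y$,*

$$\limsup\frac{s_1(x)^2}{\delta^2}\le A_1f(x)^{-\gamma_1},\qquad \limsup\frac{s(x,y)^2}{b^{2\beta}}\le A_0\{f(x)^{-\gamma_0}+f(y)^{-\gamma_0}\}.$$

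*Proof.* We may take $\mu=0$. A posterior variance is at most the mean squared error of any estimator. We use the $j$-th derivative of (1), discarding replicates, with bandwidth $b$. The kernel is chosen so that its Fourier transform $\hat K$ is real, even, smooth, compactly supported and equal to $1$ near $0$.

The error has three parts. The effect of discretization has $L^2$-norm $O(b^{-j}/n)=o(b^{\beta-j})$. The smoothing error has variance

$$\sum_k\lambda_k(2\pi k)^{2j}\{1-\hat K(2\pi kb)\}^2\sim b^{2(\beta-j)}\frac\lambda{2\pi}\int|\omega|^{2j-2\beta-1}(1-\hat K)^2d\omega.$$

The noise is independent of these two parts and has variance $O(n^{-1}b^{-2j-1})=O(b^{2(\beta-j)})$. This proves the first claim.

For a design generated by $f$, the variance of the noise is asymptotic to

$$b^{2(\beta-j)}\frac{\lambda}{2\pi f(x)}\int\omega^{2j}\hat K^2d\omega.$$

Letting $\hat K$ approach $f(x)/\{f(x)+|\omega|^{2\beta+1}\}$, the sum of the two constants approaches (3) with $t=f(x)$.

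For $s(x,y)$, use separate kernels $K_1,K_2$ at $x$ and $y$. The two noise terms have covariance $o(b^{2\beta})$, because the kernels decrease rapidly. The smoothing errors have covariance

$$\sum_k\lambda_k\{1-\hat K_1(2\pi kb)\}\{1-\hat K_2(2\pi kb)\}\cos\{2\pi k(x-y)\}.$$

Replacing $\lambda_k$ by $\lambda|2\pi k|^{-2\beta-1}$ changes this by $o(b^{2\beta})$, and summation by parts then gives $O(b^{2\beta+1})$. □

**Lemma 2** *Assume (A3). Suppose that the measures giving mass $1/n$ to each design point converge weakly to a finite measure $\xi$, whose absolutely continuous part has density $f$. For nonnegative integrable $w_1,w_2$ and $p\ge1$,*

$$\liminf\delta^{-p}\int w_1s_1^p\ge A_1^{p/2}\int w_1f^{-p\gamma_1/2},$$

$$\liminf b^{-\beta}\iint w_2\,s\ge A_0^{1/2}\iint w_2(x,y)\{f(x)^{-\gamma_0}+f(y)^{-\gamma_0}\}^{1/2}dx\,dy.$$

*Proof.* For smooth $v$, the variable $\zeta_v-\sigma^{-2}\sum v(x_i)\varepsilon_i$ is uncorrelated with the data, and its covariance with $e(x)$ is $v(x)$. By the Cauchy–Schwarz inequality,

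$$s(x,y)^2\ge\frac{\{v(x)-v(y)\}^2}{\|v\|_H^2+\sigma^{-2}\sum v(x_i)^2}. \tag{4}$$

Let $U,U'$ be disjoint closed arcs and $\phi_1,\phi_2\in C_c^\infty(\mathbb R)$. For $(x,y)\in U\times U'$, take $v=\phi_1\{(\cdot-x)/b\}-\phi_2\{(\cdot-y)/b\}$. The numerator of (4) is eventually $\{\phi_1(0)+\phi_2(0)\}^2$. Put

$$Q_t(\phi)=\frac1{2\pi\lambda}\int(t+|\omega|^{2\beta+1})|\hat\phi(\omega)|^2d\omega.$$

The average of the denominator over $U\times U'$ is at most

$$b^{-2\beta}\{Q_{\xi(U)/|U|}(\phi_1)+Q_{\xi(U')/|U'|}(\phi_2)+o(1)\}.$$

Indeed, the two squared terms of $\|v\|_H^2$ are Riemann sums. Averaging multiplies the $k$-th cross term by $O\{(1+|k|)^{-2}\}$, so the cross terms total $O(b^{2-2\beta})$. The average of $\sum_i\phi_1^2\{(x_i-x)/b\}$ is at most $nb\{\xi(U)+o(1)\}|U|^{-1}\int\phi_1^2$, and similarly for $\phi_2$.

By Lemma 1, $s/b^\beta$ is bounded. Let $s_\infty$ be any of its weak* limit points in $L^\infty(\mathbb T^2)$. Apply Jensen's inequality for $t\mapsto t^{-1/2}$, pass to the limit, and shrink the arcs to points. By Lebesgue's differentiation theorem, for almost every $(x,y)$ and all $\phi_1,\phi_2$,

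$$s_\infty(x,y)^2\ge\frac{\{\phi_1(0)+\phi_2(0)\}^2}{Q_{f(x)}(\phi_1)+Q_{f(y)}(\phi_2)}.$$

By (3) and the Cauchy–Schwarz inequality, $\sup_\phi\phi^{(j)}(0)^2/Q_t(\phi)=A_jt^{-\gamma_j}$. Hence the supremum of the right-hand side is $A_0\{f(x)^{-\gamma_0}+f(y)^{-\gamma_0}\}$, which proves the second claim.

The first claim follows in the same way with one function $\phi_1$, the numerator $v'(x)^2=b^{-2}\phi_1'(0)^2$, and the convex function $t^{-p/2}$. □

### 2.2 Tied peaks

Write $\Lambda_{xy}v=(v'(x),v'(y),v(x)-v(y))$. Let $\varphi_x$ and $\varphi_{xy}$ be the densities of $m'(x)$ and $\Lambda_{xy}m$. For $0\le p<2$ and $x\ne y$, define

$$a_p(x)=\varphi_x(0)\,E\big[\,|m''(x)|^{1-p}I\{m(x)=\max m\}\mid m'(x)=0\big],$$

$$\tau(x,y)=\varphi_{xy}(0)\,E\big[m''(x)m''(y)\,I\{m(x)=\max m\}\mid\Lambda_{xy}m=0\big].$$

By (iii), $a=a_0$ is the prior density of $\theta$, and $a_p(x)=a(x)E\{|m''(\theta)|^{-p}\mid\theta=x\}$. Each $a_p$ is bounded. We call the symmetric function $\tau$ the *tie density*. It is the intensity, per unit difference in height, of global maxima occurring at $x$ and $y$ simultaneously.

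For $S=\{x\}$ or $S=\{x,y\}$, let $m^S$ be the process $m$ conditioned, by Gaussian regression, on $m'(x)=0$ or $\Lambda_{xy}m=0$, respectively.

**Lemma 3** *Almost surely, $(m^S)''\neq0$ on $S$, and the set of maximizers of $m^S$ either equals $S$ or is disjoint from $S$. The functions $a_p$ and $\tau$ are positive, and $a$ is continuous.*

*Proof.* Let $v$ be smooth and satisfy the linear constraints defining $m^S$. By the Cameron–Martin theorem, the laws of $m^S+tv$, $t\in\mathbb R$, are equivalent. A functional that increases by $t$ under this shift therefore has no atom.

This applies to $(m^S)''$ at a point of $S$. It also applies to $\max_Fm^S-m^S(x)$, where $F=\{u:d(u,S)\ge1/j\}$, on taking $v=1$ on $F$ and $v=0$ near $S$. Letting $j\to\infty$ gives the first assertion.

It follows that, among functions with critical points on $S$, the property of attaining the maximum on $S$ is almost surely constant in a $C^2$-neighborhood of $m^S$. Now $m^S$ is the image of $m$ under a continuous affine projection onto the constraints, and $m$ has full support. This gives positivity. Finally, $a(x)$ equals $a(0)$ computed for the mean $\mu(x+\cdot)$, so $a$ is continuous by dominated convergence. □

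From now on, $\ell=\log n$ and $\rho=\ell\,\delta^{1/(1+\alpha)}$.

**Lemma 4** *Let $r=d(x,y)>0$. Let $X=m$, or let $X=g$ with (A3), $r\ge\rho$ and $n$ large. Then $\Lambda_{xy}X$ has a density $\varphi^X_{xy}\le Cr^{-3-\alpha}$. Moreover, for all $u\in\mathbb R$,*

$$\varphi^X_{xy}(0,0,u)\,E\big[\,|X''(x)X''(y)|\mid\Lambda_{xy}X=(0,0,u)\big]\le C(1+\|\mu\|_*)^2r^{\alpha-3}\log^2(1/r)\exp(-M^2/4),$$

*where $M$ is the Mahalanobis distance of $(0,0,u)$ from $\Lambda_{xy}\mu$. The constants do not depend on $\mu$.*

*Proof.* By rotation and reflection, take $x=0$ and $y=r$. Put

$$L_1v=v'(0),\qquad L_2v=\frac{v'(r)-v'(0)}r,\qquad L_3v=\frac{v(r)-v(0)-r\{v'(0)+v'(r)\}/2}{r^{2+\alpha}}.$$

We construct $v_1,v_2,v_3$, bounded in $H$ uniformly in $r$, with $L_iv_j=I(i=j)$. Take $v_1(t)=t$ and $v_2(t)=t^2/2$ and, if $\alpha=1$, $v_3(t)=3rt^2-2t^3$. Multiply each of them by a fixed smooth cutoff that equals $1$ on $[0,1/2]$ and is supported in $(-1/4,3/4)$.

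If $\alpha<1$, take $v_3(t)=r^\beta\chi(t/r)$, where $\chi\in C_c^\infty(0,2)$, $\chi(1)=1$ and $\chi'(1)=0$. Then

$$\|v_3\|_H^2\le Cr^{2\beta+2}\sum_k(1+|k|)^{2\beta+1}|\hat\chi(2\pi kr)|^2\le C.$$

By (i) and the Cauchy–Schwarz inequality,

$$\mathrm{Var}\Big(\sum t_iL_iG\Big)\ge\Big(\sum t_i^2\Big)^2\Big/\Big\|\sum t_iv_i\Big\|_H^2\ge c\sum t_i^2.$$

The same lower bound holds for $g$, since Lemma 1 gives $\mathrm{Var}(L_ie)\le C\delta^2r^{-2-2\alpha}\to0$ for $r\ge\rho$. The change of variables from $\Lambda_{xy}$ to $(L_1,L_2,L_3)$ has absolute determinant $r^{-3-\alpha}$. This proves the first claim and shows that $\varphi^X_{xy}(0,0,u)\le Cr^{-3-\alpha}\exp(-M^2/2)$.

The conditioned process is the sum of $\mu$, a regression term and a centered residual. The regression term equals $M\,E\{(X-\mu)\zeta\}$ for a standard normal $\zeta$ that is an affine function of $\Lambda_{xy}X$. Its $\|\cdot\|_*$-norm is thus at most $CM$. By (ii), the conditional mean of $\|X\|_*^2$ is at most $C(1+\|\mu\|_*+M)^2$.

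By Rolle's theorem, the conditioned $X''$ vanishes between $x$ and $y$. Hence $|X''(x)|$ and $|X''(y)|$ are at most $C\|X\|_*r^\alpha\log(1/r)$, and the second claim follows. □

By (2), Lemma 4 shows that $d^p\tau$ is integrable for $p\ge p_*$.

### 2.3 Expansion of the risk

Fix $p\ge1$, and let $\bar\theta=\arg\max g$. For a given design, put

$$R_n=\inf_{\tilde\theta}E\,d(\tilde\theta,\theta)^p,\qquad \bar R_n=E\,d(\bar\theta,\theta)^p,$$

where the infimum is over all estimators. We write $p\wedge p_*=\min(p,p_*)$. A term multiplied by a zero indicator is omitted.

**Theorem 2** *Under (A1)–(A3),*

$$R_n=I(p\le p_*)\,E|N|^p\int a_ps_1^p+I(p\ge p_*)\,\Psi_p\iint d^p\,\tau\,s+o(\delta^{p\wedge p_*}),$$

*where*

$$\Psi_p=\int_0^\infty\psi_p\{\Phi(-z)\}dz,\qquad\psi_p(q)=\min_{0\le t\le1}\{(1-q)t^p+q(1-t)^p\}.$$

*The same expansion holds for $\bar R_n$ with $(2\pi)^{-1/2}$ in place of $\Psi_p$.*

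*Proof.* By Lemma 1, $\mathrm{Var}\{g(x)-g(y)\}\ge(c-C\delta^2)d(x,y)^2$, so (iii) applies to $g$ for large $n$. Put $D=d(\theta,\bar\theta)$ and $\kappa=\ell^3\rho^\alpha$. The definitions give $\rho^\alpha\ge b^{\beta-2}$ and

$$\ell\delta/\kappa=o(\rho),\qquad \ell b^{\beta-2}=o(\kappa),\qquad(\ell\delta)^2/\kappa=o(b^\beta). \tag{5}$$

Call $e$ *typical* if $\|e\|_*\le\ell$ and $\|e^{(j)}\|_\infty\le\ell b^{\beta-j}$ for $j=0,1,2$. Let $\Omega$ be the event that $e$ is typical and $\|g\|_*\le\ell$. By (ii), Lemma 1 and a union bound over a grid of polynomial size, $P(\Omega^c)$ decreases faster than any power of $n$. On $\Omega$, the functions $m''$ and $g''$ differ by $o(\kappa)$, and each varies by $O(\ell^2\rho^\alpha)=o(\kappa)$ over distances up to $2\rho$.

*Step 1: flat peaks are negligible.* Let $\mathcal B$ be the part of $\Omega$ on which $\min\{|m''(\theta)|,|m''(\bar\theta)|\}\le\kappa$. We claim that

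$$E\{D^pI(\mathcal B\cup\Omega^c)\}=o(\delta^{p\wedge p_*}). \tag{6}$$

Since $D\le1$, it suffices to treat $p\le p_*$.

On $\mathcal B\cap\{D\le\rho\}$, the function $m$ has a critical point with $|m''|\le2\kappa$. By the Kac–Rice formula, this has probability $O(\kappa^2)$. The contribution is $O(\kappa^2\rho^p)$, which is $o(\delta^p)$ because $(2\alpha+p)/(1+\alpha)>p$.

Next consider $\mathcal B\cap\{r<D\le2r\}$ with $r\ge\rho$, and put $\kappa_r=\ell^3r^\alpha$. Label $\theta,\bar\theta$ as $x_0,y_0$ so that $|m''(x_0)|\le\kappa$. Then $|m''(y_0)|\le2\kappa_r$. At both points $|m'|\le\ell\delta$, and $|m(x_0)-m(y_0)|\le2\ell b^\beta$. By (5), every pair with $d(x,x_0)\le\delta/\kappa$ and $d(y,y_0)\le\delta/\kappa_r$ satisfies

$$d(x,y)\ge r/2,\qquad|m'(x)|,\,|m'(y)|\le2\ell\delta,\qquad|m(x)-m(y)|\le3\ell b^\beta.$$

The set of pairs satisfying these inequalities therefore has area at least $\delta^2/(\kappa\kappa_r)$. By Lemma 4, its expected area is at most $C\ell^3\delta^2b^\beta r^{-2-\alpha}$. Markov's inequality gives

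$$P(\mathcal B,\ r<D\le2r)\le C\ell^9b^\beta\rho^\alpha r^{-2}.$$

Multiply by $(2r)^p$ and sum over $r=\rho,2\rho,4\rho,\dots$. As $p<2$, the sum is at most

$$C\ell^9b^\beta\rho^{p+\alpha-2}=C\ell^9\delta^p(\delta/\rho)^{p_*-p}\rho^{p_*+\alpha-2}.$$

This is $o(\delta^p)$ by (2), which proves (6).

*Step 2: two kinds of error.* On $\Omega\setminus\mathcal B$, both $m''(\theta)$ and $m''(\bar\theta)$ are below $-\kappa$. If $D\le2\rho$, then $m'(\theta)=0$ and $m'(\bar\theta)=e'(\bar\theta)$ give

$$\theta-\bar\theta=\{1+o(1)\}\,e'(\bar\theta)/|g''(\bar\theta)|, \tag{7}$$

with a uniform $o(1)$.

Suppose instead that $D>2\rho$. Since $|g'(\theta)|\le\ell\delta$, the function $g$ has a critical point $y$ within $2\ell\delta/\kappa$ of $\theta$, with $g(y)\ge g(\theta)$. Put $z(y)=\{g(\bar\theta)-g(y)\}/b^\beta$. From $m(\theta)\ge m(\bar\theta)$ and (5),

$$e(y)-e(\bar\theta)\ge\{z(y)-1\}b^\beta. \tag{8}$$

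In particular $z(y)\le3\ell$. Also $d(\bar\theta,y)\ge\max(\rho,D/2)$.

Call any critical point $y$ of $g$ with $d(\bar\theta,y)\ge\rho$ and $z(y)\le3\ell$ a *rival*. Given $g$, a particular rival satisfies (8) with probability at most $C\exp\{-z(y)\}$, by Lemma 1.

Let $\mathcal R=\min_tE\{d(t,\theta)^p\mid g\}$ and $\bar{\mathcal R}=E(D^p\mid g)$. We regard these as functions of the path $g$, obtained by integrating over $e$. Their means are $R_n$ and $\bar R_n$. We have shown that, for $1\le q\le p$ and $q<2$,

$$\mathcal R\le\bar{\mathcal R}\le2V_q+W+Z. \tag{9}$$

Here $Z=E\{D^pI(\mathcal B\cup\Omega^c)\mid g\}$ is controlled by (6), and

$$V_q=E|N|^q\Big\{\frac{s_1(\bar\theta)}{|g''(\bar\theta)|}\Big\}^q,\qquad W=C_0\sum_{y\text{ rival}}d(\bar\theta,y)^p\exp\{-z(y)\}.$$

We take $C_0$ so large that also $\Phi\{-zb^\beta/s(x,y)\}\le C_0\exp(-z)$ for all $z\geq0$. We now evaluate the two terms in

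$$\mathcal R=(\mathcal R-W)_++\min(\mathcal R,W).$$

*Step 3: small errors.* The density of $(g'(x),g''(x))$ is uniformly bounded for large $n$. The Kac–Rice formula gives $P\{|g''(\bar\theta)|\le t\}\le Ct^2$. Hence $V_q/\delta^q$ is uniformly integrable for $q<2$. If $p>p_*$, we take $q>p_*$ in (9) and obtain $E(\mathcal R-W)_+=o(\delta^{p_*})$.

Let $p\le p_*$. By (9) with $q=p$, the variables $(\mathcal R-W)_+/\delta^p$ are uniformly integrable. The maximum of $m$ is unique and nondegenerate, and $\|e\|_{C^2}\to0$ in probability. For suitable fixed $\eta,\eta'>0$ and large $n$, the following event therefore has probability as close to one as we wish:

- $\|g\|_*\le\ell$;
- $g''\le-\eta$ within distance $\eta$ of $\bar\theta$;
- $g\le g(\bar\theta)-\eta'$ elsewhere.

On this event $W=0$, and (7) holds for every typical $e$. Given such a $g$, the variable $(\theta-\bar\theta)/\delta$ differs by $o(1)$ in $L^p$ from a centered normal variable of bounded variance. As $E|N-t|^p$ is smallest at $t=0$, both $\mathcal R$ and $\bar{\mathcal R}$ equal $V_p+o(\delta^p)$. Thus

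$$E(\mathcal R-W)_+=EV_p+o(\delta^p).$$

By the Kac–Rice formula, $EV_p=E|N|^p\int a_{p,n}s_1^p$, where $a_{p,n}$ is defined like $a_p$ with $g$ in place of $m$. By the regression formula, $g$ conditioned on $g'(x)=0$ converges to $m^{\{x\}}$ in $C^2$, in probability. Its second derivative at $x$ is normal with variance bounded below, and $p-1<1$. Lemma 3 and uniform integrability show that $a_{p,n}\to a_p$ pointwise and boundedly. This gives the first term of the expansion.

*Step 4: wrong peaks.* Put $w=C_0d(x,y)^p\exp(-z)$. We apply the Kac–Rice formula to the pairs formed by $\bar\theta$ and a rival, and condition also on their difference in height:

$$\frac{E\min(\mathcal R,W)}{b^\beta}=\iint_{d\ge\rho}\int_0^{3\ell}w\,\varphi^g_{xy}(0,0,zb^\beta)\,E_z\Big[|g''(x)g''(y)|\,I(\bar\theta=x)\min\Big(1,\frac{\mathcal R}W\Big)\Big]dz\,dx\,dy. \tag{10}$$

Here $E_z$ is the expectation given $\Lambda_{xy}g=(0,0,zb^\beta)$. By Lemma 4, the integrand is at most

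$$Cd^{p+\alpha-3}\log^2(1/d)\exp(-z).$$

By (2), this is integrable if $p\ge p_*$. If $p<p_*$, the inequality $d^p\le\rho^{p-p_*}d^{p_*}$ gives $E\min(\mathcal R,W)\le C\rho^{p-p_*}\delta^{p_*}=o(\delta^p)$.

Let $p\ge p_*$, and fix $x\ne y$ and $z>0$. By the regression formula, the conditioned $g$ converges to $m^{\{x,y\}}$ in $C^2$, with all moments. By Lemma 3, there are two cases. If $x$ does not maximize the limit, the indicator in (10) tends to zero. Otherwise, the limit has exactly two maximizers, $x$ and $y$, both nondegenerate. Then, with probability tending to one, $\bar\theta=x$ and $y$ is the only rival, so that $W=w$.

In the second case, for typical $e$, the maximizer of $g+e$ is within $o(1)$ of $x$ or $y$. The maxima near these points are $g(x)+e(x)$ and $g(y)+e(y)$, up to $O(\ell^2\delta^2)=o(b^\beta)$. The maximizer is therefore near $y$ with probability

$$\Phi\{-zb^\beta/s(x,y)\}+o(1).$$

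No lower bound on $s$ is needed here, because $\Phi[-\{z+o(1)\}t]-\Phi(-zt)\to0$ uniformly in $t>0$.

By the triangle inequality, the best estimate for a distribution on two points lies on a shortest arc joining them. Hence

$$\mathcal R=d(x,y)^p\,\psi_p[\Phi\{-zb^\beta/s(x,y)\}]+o_P(1).$$

The leading term is at most $w$, since $\psi_p(q)\le q$. The integrand of (10) thus differs by $o(1)$ from $d^p\tau\,\psi_p\{\Phi(-zb^\beta/s)\}$. Dominated convergence and integration over $z$ yield

$$E\min(\mathcal R,W)=\Psi_p\iint d^p\tau s+o(b^\beta).$$

Steps 3 and 4 apply equally to $\bar{\mathcal R}$, with $\psi_p(q)$ replaced by $q$. Since $\int_0^\infty\Phi(-z)dz=(2\pi)^{-1/2}$, the proof is complete. □

## 3. Optimal design

Theorem 2 and Lemmas 1 and 2 lead to the functionals

$$J^{\rm loc}_p(f)=E|N|^pA_1^{p/2}\int a_p(x)f(x)^{-p\gamma_1/2}dx,$$

$$J^{\rm tie}_p(f)=A_0^{1/2}\iint d(x,y)^p\,\tau(x,y)\,\{f(x)^{-\gamma_0}+f(y)^{-\gamma_0}\}^{1/2}dx\,dy,$$

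$$J_p=I(p\le p_*)\,J_p^{\rm loc}+I(p\ge p_*)\,\Psi_pJ^{\rm tie}_p.$$

In the second part of the next theorem the designs are arbitrary. They may contain replicates, clusters and gaps.

**Theorem 3** *Assume (A1) and (A2), and let $p\ge1$.*

*(1) For the design generated by a positive continuous density $f$, we have $R_n/\delta^{p\wedge p_*}\to J_p(f)$. The same holds for $\bar R_n$ with $(2\pi)^{-1/2}$ in place of $\Psi_p$.*

*(2) The functional $J_p$ has an almost everywhere unique minimizer $f_p$ among probability densities, and*

$$\lim_{n\to\infty}\ \inf_{x_1,\dots,x_n}\frac{R_n}{\delta^{p\wedge p_*}}=J_p(f_p)\in(0,\infty).$$

*For every sequence of designs attaining this limit, the empirical distributions of the design points converge weakly to the distribution with density $f_p$.*

*Proof.* The first part follows from Theorem 2. Lemma 1 and the reverse Fatou lemma give the upper bound, and Lemma 2 gives the lower bound.

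For the second part, let $J^*$ be the infimum of $J_p$ over measurable $f\ge0$ with $\int f\le1$. It is finite, because $J_p(1)<\infty$.

The infimum over positive continuous densities is also $J^*$. To see this, first increase $f$ to a density and replace it by $(1-\eta)f+\eta$. By monotonicity and homogeneity, this multiplies $J_p$ by at most $1+o(1)$ as $\eta\to0$. Then mollify and use dominated convergence. By the first part, the upper limit of the normalized minimal risk is at most $J^*$.

Now take any sequence of designs. From any subsequence, extract a further one along which the empirical distributions converge to some $\xi$. Let $f$ be the density of the absolutely continuous part of $\xi$. Adding $\lceil\eta n\rceil$ equally spaced points cannot increase $R_n$, and it ensures (A3). By Theorem 2 and Lemma 2, along this subsequence,

$$\liminf R_n/\delta^{p\wedge p_*}\ge J_p(f+\eta).$$

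As $\eta\downarrow0$, the right-hand side increases to $J_p(f)\ge J^*$. The normalized minimal risk therefore converges to $J^*$.

For an asymptotically optimal sequence, we obtain $J_p(f)=J^*$. This value is positive by Lemma 3. We must have $\int f=1$, since otherwise rescaling would decrease $J_p$. In particular, $\xi$ has no singular part.

Finally, negative powers are strictly convex. The Euclidean norm is convex and strictly increasing in each positive coordinate, so $(u,v)\mapsto(u^{-\gamma_0}+v^{-\gamma_0})^{1/2}$ is strictly convex as well. The weights $a_p$ and $\tau$ are positive. Hence the minimizer is unique, and all the limits $\xi$ coincide. □

### 3.1 Absolute and squared error

For $p<p_*$, Hölder's inequality gives $f_p\propto a_p^{2/(2+p\gamma_1)}$. For the mean absolute error, this is

$$f_1\propto a_1^{\,2/3+1/(3\beta)}.$$

Apart from the weight for the curvature, the rule $a^{2/3}$ of [8] appears as the limit of infinite smoothness.

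The squared error always belongs to the other regime. Since $\psi_2(q)=q(1-q)$, we have $\Psi_2=1/(2\sqrt\pi)$, and Theorem 3 reads

$$\inf_{x_1,\dots,x_n}\ \inf_{\tilde\theta}\ E\,d(\tilde\theta,\theta)^2\ \sim\ \frac{J^{\rm tie}_2(f_2)}{2\sqrt\pi}\Big(\frac{\sigma^2}{\lambda n}\Big)^{\beta/(2\beta+1)}.$$

This is slower than $n^{-1/2}$ for every $\beta$. Moreover, $(2\pi)^{-1/2}/\Psi_2=\sqrt2$. For every prior in (A2) and every design generated by a positive continuous density, maximizing the posterior mean of the curve thus gives asymptotically $\sqrt2$ times the smallest mean squared error for that design.

There is also a simple approximation to $f_p$ for $p>p_*$. Put $\tau_p(x)=\int d(x,y)^p\tau(x,y)dy$. By the symmetry of $\tau$, the value $J_p^{\rm tie}(f)$ lies between $\sqrt2$ and $2$ times $A_0^{1/2}\int\tau_pf^{-\gamma_0/2}$. By Hölder's inequality, the last integral is minimized by

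$$f\propto\tau_p^{(2\beta+1)/(3\beta+1)}.$$

This density therefore satisfies $J_p(f)\le\sqrt2\,J_p(f_p)$.

## 4. An example

No such guarantee holds for the densities $f\propto a^r$ compared in the simulations of [8]. We show this for a prior guess with two peaks of slightly different heights.

**Theorem 4** *Fix $G$ as in (A2), and let $\mu(x)=t\{\cos(4\pi x)+\eta\cos(2\pi x)\}$. There is $\eta>0$ such that, for every $p>p_*$ and every $r>0$, the density $f\propto a^r$ satisfies*

$$J_p(f)/J_p(1)\to\infty\qquad\text{as }t\to\infty.$$

By Lemma 3 and Theorem 3, for each fixed $t$ this is the limit, as $n\to\infty$, of the ratio of the Bayes risks under $f$ and under the uniform design.

*Proof.* Let $U=[-1/16,1/16]$ and $0<\eta\le1$. Until $\eta$ is fixed, the constants do not depend on $\eta$ or $t$, and those in exponents do not depend on $p$.

We have $\mu''\le-t$ on $U$. For $x,y\in U$, the difference quotient $L_2m$ in the proof of Lemma 4 thus has mean at most $-t$ and bounded variance. Hence $M\ge ct$, and

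$$\iint_{U\times U}d^p\tau\le Ct^2\exp(-c_1t^2). \tag{11}$$

Next let $|x|\le1/t$ and $|y-1/2|\le1/t$. Then $|\Lambda_{xy}\mu|\le C(1+\eta t)$, so

$$\varphi_{xy}(0)\ge c\exp\{-C_1(1+\eta t)^2\}.$$

By the decomposition used in Lemma 4, with probability at least $1/2$ the process $m^{\{x,y\}}/t$ is within $C(\eta+1/t)$ of $\cos(4\pi\cdot)$ in $C^2$. For small $\eta$ and large $t$, its second derivative is then below $-1$ on $U$ and on $U+1/2$, and its maximum is attained on these arcs. The only critical points there are $x$ and $y$. They have equal heights, so both are maximizers. Consequently $\tau(x,y)\ge t^2\varphi_{xy}(0)/2$, and

$$\iint d^p\tau\ge c\exp\{-C_1(1+\eta t)^2\}. \tag{12}$$

Fix such an $\eta$ with $C_1\eta^2<c_1$. By (11) and (12), at least half of the mass of $d^p\tau$ lies outside $U\times U$ for large $t$.

We now bound $a$. Write $m^{\{x\}}=\mu-\mu'(x)v_x+G^\perp$, where $v_x$ is nonrandom with $\|v_x\|_*\le C$, and $G^\perp$ is the regression residual. Also $\varphi_x(0)\le C\exp\{-c\mu'(x)^2\}$. It follows that $a\le Ct$ everywhere.

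For $x\notin U$ we have $\mu(0)-\mu(x)\ge ct$. Such an $x$ can maximize $m^{\{x\}}$ only if $|\mu'(x)|\ge ct$ or $\|G^\perp\|_\infty\ge ct$. By (ii) and the Cauchy–Schwarz inequality, $a\le Ct\exp(-ct^2)$ outside $U$.

Since $\int a^r\ge\min\{1,(Ct)^{r-1}\}$, we conclude that $\sup_{x\notin U}f(x)\to0$. Therefore

$$\frac{J_p(f)}{J_p(1)}\ge\frac1{2\sqrt2}\Big\{\sup_{x\notin U}f(x)\Big\}^{-\gamma_0/2}\to\infty.\qquad\square$$

## 5. Conclusion

The designs of [8] optimize the precision with which the correct peak is located. Under (A1) and (A2), this precision determines the Bayes risk only for $p<\beta/(\beta-1)$. For larger $p$, including the squared error, the experiment has to compare the heights of competing peaks. It then needs observations at both of them, even when one is unlikely to be the maximum.

This does not contradict [8], whose criterion is different, and no ties occur when the prior merely shifts one curve with a unique maximum. Our results are limits for a fixed prior. If that prior makes ties very rare, as in Section 4 for large $t$, they dominate only in very large samples. We have not treated boundary maxima, non-normal errors or sequential designs.

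## References

[1] AZAÏS, J.-M., WSCHEBOR, M.: *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken, 2009.

[2] BEC, J., KHANIN, K.: *Burgers turbulence*. Phys. Rep. **447** (2007), 1–66.

[3] BELITSER, E., GHOSAL, S., VAN ZANTEN, H.: *Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function*. Ann. Statist. **40** (2012), 2850–2876.

[4] CALVIN, J. M., GLYNN, P. W.: *Complexity of non-adaptive optimization algorithms for a class of diffusions*. Stochastic Models **12** (1996), 343–365.

[5] CHENG, M.-Y., HALL, P., TITTERINGTON, D. M.: *Optimal design for curve estimation by local linear smoothing*. Bernoulli **4** (1998), 3–14.

[6] GASSER, T., MÜLLER, H.-G.: *Estimating regression functions and their derivatives by the kernel method*. Scand. J. Stat. **11** (1984), 171–185.

[7] GINÉ, E., NICKL, R.: *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

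[8] HLÁVKA, Z.: *On nonparametric estimators of location of maximum*. Acta Univ. Carolin. Math. Phys. **52** (2011), No. 1, 5–13.

[9] HLÁVKA, Z.: *Optimal designs for nonparametric estimation of zeros of regression functions*. Tatra Mt. Math. Publ. **51** (2012), 55–65.

[10] KIM, J., POLLARD, D.: *Cube root asymptotics*. Ann. Statist. **18** (1990), 191–219.

[11] MÜLLER, H.-G.: *Optimal designs for nonparametric kernel regression*. Statist. Probab. Lett. **2** (1984), 285–290.

[12] MÜLLER, H.-G.: *Kernel estimators of zeros and of location and size of extrema of regression functions*. Scand. J. Stat. **12** (1985), 221–232.

[13] OTA, H.: *Sharp bounds for near-maximizers of Gaussian processes*. arXiv:2611.16233, 2026.

[14] SILVERMAN, B. W.: *Spline smoothing: the equivalent variable kernel method*. Ann. Statist. **12** (1984), 898–916.

[15] YOO, W. W., GHOSAL, S.: *Bayesian mode and maximum estimation and accelerated rates of contraction*. Bernoulli **25** (2019), 2330–2358.

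[16] ZIV, J., ZAKAI, M.: *Some lower bounds on signal parameter estimation*. IEEE Trans. Inform. Theory **15** (1969), 386–391.
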